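Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# ON THE EXACT ORDER OF CONVERGENCE OF THE SUPPORTING HYPERPLANE METHOD ON SETS OF GIVEN SMOOTHNESS

**Abstract.** Kaplan proved that every limit point of the supporting hyperplane method maximizes the given linear function on a convex body in $R^n$. For the unmodified method in a fixed dimension $n\ge3$, we bound the total number of steps at which its upper and lower estimates differ by more than $\varepsilon$. If the boundary has Hölder smoothness of order $r\ge1$ near the solution set, this number is $O(\varepsilon^{-(n-2)/(2r)})$, with no assumption of curvature or uniqueness. If $r>2$ and at most $s$ principal curvatures vanish at some solution, $2\le s\le n-1$, the exponent falls to $(s-1)/(2r)$. The exponents are exact. They are attained on a fixed body when ties in the linear programs are resolved unfavourably. They are also attained under every rule for resolving ties, on uniformly smooth bodies and initial polyhedra that depend on $\varepsilon$.

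---

We study the maximization of $f(x)=(c,x)$, $c\ne0$, over a compact convex set $X\subset R^n$, $n\ge2$, with nonempty interior. The maximum is denoted by $f^*$.

The method of Kaplan $^{(1)}$ and Veinott $^{(2)}$ starts from an interior point $x^*$ of $X$ and a bounded polyhedron $\Omega_0\supset X$. At step $k$ one takes any maximizer $y^k$ of $f$ on $\Omega_k$. If $y^k\in X$, one puts $x^k=y^k$ and stops. Otherwise $x^k$ is the boundary point of $X$ on the segment $[x^*,y^k]$, and $\Omega_{k+1}$ is the intersection of $\Omega_k$ with any half-space supporting $X$ at $x^k$. Thus $f(x^k)\le f^*\le f(y^k)$. Put

$$\Delta_k=f(y^k)-f(x^k),\qquad N(\varepsilon)=\#\{k:\Delta_k>\varepsilon\}.$$

The count extends over the whole run, including steps made after the accuracy $\varepsilon$ is first reached. Kaplan's theorem that all limit points of $\{y^k\}$ are solutions amounts to the finiteness of $N(\varepsilon)$ for every $\varepsilon>0$. We determine the worst-case order of $N(\varepsilon)$. It turns out that the method benefits from smoothness of every order, although it uses only tangent planes.

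Choose affine coordinates, and shift and rescale $f$, so that $x^*=0$, $f(x)=x_n$ and $f^*=1$. Let $X$ contain the ball of radius $1/R$ about $0$ and lie in the ball of radius $R$. Let $p$ be the Minkowski functional of $X$, put $d=n-1$, and introduce

$$F(z)=p(z,1)-1\quad(z\in R^d),\qquad L_t=\{z:F(z)\le t\}.$$

The function $F$ is convex, nonnegative and $R$-Lipschitz. The sets $L_t$ are compact, and $L_0\times\{1\}$ is the solution set.

A half-space containing $X$ has the form $(a,x)\le1$, with $|a|\le R$. It corresponds to the affine minorant $\ell(z)=(a,(z,1))-1$ of $F$. For $l>-1$, the point $(z,1)/(1+l)$ lies in this half-space exactly when $\ell(z)\le l$. Write

$$y^k=\frac{(z_k,1)}{1+l_k},\qquad x^k=\frac{(z_k,1)}{1+F(z_k)},\qquad -1<l_k\le0 .$$

Then $z_k$ minimizes the maximum of the affine functions defining $\Omega_k$, and $l_k$ is the minimum value. The new cut corresponds to

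$$\ell_k(z)=F(z_k)+(g_k,z-z_k),\qquad g_k\in\partial F(z_k).$$

Put $\delta_k=F(z_k)-l_k\ge F(z_k)$. Since $\Delta_k=\delta_k/[(1+l_k)(1+F(z_k))]$, we have

$$\tfrac23\delta_k\le\Delta_k\le2\delta_k\quad\text{whenever }\delta_k\le\tfrac12. \tag{1}$$

For $i<k$, adding $\ell_i(z_k)\le l_k$ and $\ell_k(z_i)\le F(z_i)$ gives

$$(g_k-g_i,\ z_k-z_i)\ge\delta_k. \tag{2}$$

Write $r=q+\alpha\ge1$, with $q$ an integer and $0<\alpha\le1$. The class $H^r$ consists of functions whose derivatives of orders $0,\dots,q$ are bounded and whose derivatives of order $q$ are $\alpha$-Hölder, with the usual norm. In particular, $H^1$ is the Lipschitz class. For an integer $0\le s\le d$ we use two conditions.

**(A)** For some $t_0>0$ there are a convex open set $U\supset L_{t_0}$, convex functions $F_1,\dots,F_m\in H^r(U)$, and positive numbers $\lambda_i$ with sum $1$, such that $F=\max_iF_i$ and $\sum_i\lambda_iF_i\ge0$ on $U$.

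**(B)** Either $s=d$, or $r\ge2$ and there are a subspace $V$ of dimension $d-s$ and a number $b$ such that $|z-z'|\le b\sqrt t$ whenever $0<t\le t_0$, $z,z'\in L_t$ and $z-z'\in V$.

We call $n,r,R,t_0,m,\min_i\lambda_i,b$ and a bound for the norms of the $F_i$ the *parameters*. The letter $C$ denotes constants depending only on them, unless stated otherwise. The conditions cover the following cases.

1) Every $X$ satisfies them with $r=1$, $m=1$, $s=d$.

2) Suppose that near the solution set the boundary is locally the graph of an $H^r$ function, $r>1$. Rays from $0$ are transversal to the boundary, so $p\in H^r$ there by the implicit function theorem. Hence (A) holds with $m=1$.

3) Suppose that $X$ is given by finitely many concave inequalities $\phi_i\ge0$, with $\phi_i(0)>0$ and $\phi_i\in H^r$, $r>1$, near the solution set. Suppose also that some vector of Lagrange multipliers is positive on every constraint that is active at some solution. These constraints are then active at all solutions, and the others may be ignored nearby. The Minkowski functionals $p_i$ of the active constraints belong to $H^r$ near the solution set, as in 2). At a solution $\bar x$ we have $c=\sum\lambda_i\nabla p_i(\bar x)$ with $\lambda_i>0$. Euler's identity gives $\sum\lambda_i=1$, and convexity gives $\sum\lambda_ip_i\ge f$. Hence (A) holds with $F_i=p_i(\cdot,1)-1$.

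4) In case 2), let $r>2$, and let at most $s$ principal curvatures vanish at a solution $(\bar z,1)$. Then (B) holds. Indeed, the Hessian of $F$ at $\bar z$ is the second fundamental form of the boundary. Throughout a ball about $\bar z$, the Hessian is therefore at least some $\mu>0$ on a fixed subspace $V$ of dimension $d-s$. A homothety with centre $\bar z$ and a fixed ratio $\vartheta\le1$ maps $L_t$, $t\le t_0$, into its intersection with this ball. At the midpoint of the images of $z,z'$ we get $0\le F\le t-\mu\vartheta^2|z-z'|^2/8$.

For $M\ge1$ put $\Phi_0(M)=1$, $\Phi_1(M)=1+\log M$, and $\Phi_s(M)=M^{(s-1)/2}$ for $s\ge2$. We shall use John's theorem $^{(3)}$: a convex body in $R^s$ contains an ellipsoid whose $s$-fold dilation about its centre contains the body.

**Lemma 1.** *Let $W\subset R^s$ be compact and convex, and let $K,M\ge1$. Suppose that the pairs $(w_i,h_i)\in W\times R^s$ satisfy*

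$$-M\le(h_i,w-w_i)\le K\quad(w\in W),\qquad (h_i-h_j,w_i-w_j)\ge1\quad(i\ne j).$$

*Then their number is at most $C\Phi_s(M)$, where $C$ depends only on $s$ and $K$.*

**Proof.** If $W$ is a point, there is at most one pair. Otherwise we may pass to the affine hull of $W$, since $\Phi_{s'}\le C\Phi_s$ for $s'\le s$. Transform the points affinely and the $h_i$ dually so that $B\subset W\subset sB$, where $B$ is the unit ball. Then $2|h_i|\le M+K$ and $|h_i-h_j|\ge1/(2s)$. In particular, at most $C$ pairs have $|h_i|\le\rho_0:=4(K+1)^2$.

Put $\kappa=1/(4K+2)$. Divide the remaining pairs into classes $\rho<|h_i|\le(1+\kappa)\rho$, where $\rho=\rho_0,(1+\kappa)\rho_0,\dots$, and let $e_i=h_i/|h_i|$. For two pairs in one class, the numbers $(h_i,w_i-w_j)$ and $(h_j,w_j-w_i)$ are at least $-K$, and their sum is at least $1$. Consequently

$$\rho\,(e_i-e_j,w_i-w_j)\ge\frac{1+2K}{1+\kappa}-2K\ge\frac12 .$$

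Since $|u+v|^2\ge4(u,v)$, the balls of radius $1/(2\sqrt\rho)$ about the points $w_i+e_i$ of one class are disjoint. Moreover,

$$1-K/\rho\le\min_{w\in W}(e_i,w_i+e_i-w)\le\operatorname{dist}(w_i+e_i,W)\le1 .$$

So these balls lie in the shell $|\operatorname{dist}(\cdot,W)-1|\le(K+1)/\sqrt\rho$.

By Steiner's formula, $\operatorname{vol}(W+\tau B)$ is a polynomial in $\tau$ whose nonnegative coefficients are bounded by those for $sB$. The shell therefore has volume at most $C/\sqrt\rho$, and the class has at most $C\rho^{(s-1)/2}$ members. Summation over the geometric progression of values $\rho\le M+K$ completes the proof. ∎

**Lemma 2.** *Assume (A), and let $0<t\le t_0$. For $z,z'\in L_t$ and $g\in\partial F(z)$,*

$$-tM(t)\le(g,z'-z)\le t,\qquad\text{where } M(t)=C\bigl(1+t^{-1/r}\operatorname{diam}L_t\bigr)\ge1.$$

**Proof.** The right inequality follows from $(g,z'-z)\le F(z')-F(z)$. For $r=1$ the left one follows from $|g|\le R$.

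Let $r>1$. On $L_t$ we have $F_i\le t$ and $\lambda_iF_i\ge-\sum_{j\ne i}\lambda_jF_j\ge-t$. Hence

$$|F_i|\le Ct\quad\text{on }L_t. \tag{3}$$

Let $D=|z'-z|>0$, $e=(z'-z)/D$ and $\sigma=\min(D,t^{1/r})$. Consider the Taylor polynomial of degree $q\ge1$ at $0$ of the function $\tau\mapsto F_i(z+\tau\sigma e)$. By (3), it is bounded on $[0,1]$ by $Ct+C\sigma^r\le Ct$. All norms on polynomials of degree at most $q$ are equivalent, so its linear coefficient satisfies $\sigma|(\nabla F_i(z),e)|\le Ct$. Thus

$$|(\nabla F_i(z),z'-z)|\le CtD/\sigma\le Ct(1+Dt^{-1/r}).$$

Finally, $g$ is a convex combination of the $\nabla F_i(z)$. ∎

**Lemma 3.** *Assume (A) and (B). There is $t_1>0$, depending only on the parameters, such that for $0<t\le t_1$ at most $C\Phi_s(M(t))$ indices satisfy $t/2<\delta_k\le t$.*

**Proof.** For these indices $z_k\in L_t$. If $s=d$, then (2) and Lemma 2 allow us to apply Lemma 1 with $W=L_t$, $w_k=z_k$ and $h_k=2g_k/t$.

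Let $s<d$, so that $r\ge2$. Fix $\bar z\in L_0$. Condition (A) gives $F_i(\bar z)=0$ for all $i$ and $\sum\lambda_i\nabla F_i(\bar z)=0$. The functions

$$\widetilde F_i(z)=F_i(z)-(\nabla F_i(\bar z),z-\bar z)$$

are nonnegative on $U$, and $\sum\lambda_i\widetilde F_i\le t$ on $L_t$. Together with (3), this gives

$$\widetilde F_i(z)\le Ct,\qquad |(\nabla F_i(\bar z),z-\bar z)|\le Ct\qquad(z\in L_t). \tag{4}$$

Choose $t_1$ with $t_1+R\sqrt{t_1}\le t_0$. For $z\in L_t$ and a unit vector $e$, the point $z-\sqrt t\,e$ then lies in $U$. Since $\nabla\widetilde F_i$ is Lipschitz,

$$0\le\widetilde F_i(z-\sqrt t\,e)\le Ct-\sqrt t\,(\nabla\widetilde F_i(z),e).$$

Thus $|\nabla\widetilde F_i|\le C\sqrt t$ on $L_t$. We can therefore write $g_k=g_k'+g_k''$, where $g_k'$ is a convex combination of the $\nabla F_i(\bar z)$ and $|g_k''|\le C\sqrt t$.

Take John's ellipsoid of $L_t$. The span of the directions of its $s+1$ longest axes meets $V$ nontrivially. By (B), all axes except the $s$ longest therefore have length at most $b\sqrt t$. Let $\pi$ be the orthogonal projection onto the span of the directions of the $s$ longest axes. Then $|(I-\pi)(z-z')|\le C\sqrt t$ for $z,z'\in L_t$.

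Introduce the norm $\|v\|=\max_{z,z'\in L_t}(v,z-z')$. By (4) and the last estimate, the vectors

$$g_k-\pi g_k''=g_k'+(I-\pi)g_k''$$

have norm at most $Ct$. Divide them into at most $C$ groups of diameter at most $t/4$ in this norm. For two indices in one group, (2) gives

$$(\pi g_k''-\pi g_i'',\ \pi z_k-\pi z_i)\ge t/4 .$$

Lemma 2 gives $-CtM(t)\le(\pi g_k'',\pi z-\pi z_k)\le Ct$ for $z\in L_t$. It remains to apply Lemma 1 to each group, with $W=\pi L_t$, $w_k=\pi z_k$ and $h_k=4\pi g_k''/t$. ∎

The next lemma serves to construct examples.

**Lemma 4.** *Let $\widehat F$ be convex on $R^d$, with $\min\widehat F=0$ and $\widehat F(z)>1$ for $|z|\ge5$. Let $\mathcal L$ be a finite family of its affine minorants. Suppose that their coefficients, and the $H^r$ norm of $\widehat F$ on $\{|z|<7\}$, are bounded by $K$. Then there is a normalized body $X$ with $F=\widehat F$ on $\{|z|\le6\}$ that lies in the cube $[-6,6]^n$ and in the half-spaces corresponding to $\mathcal L$. It satisfies (A) with $m=1$, $t_0=1$, and with $R$ depending only on $n$ and $K$.*

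**Proof.** Add to $\mathcal L$ all affine functions supporting $\widehat F$ at points with $|z|\le6$. The corresponding vectors $a$ have length at most some $R=R(n,K)\ge7$. Let $X$ be the convex hull of the ball of radius $1/R$ about $0$ and the points $(z,1)/(1+\widehat F(z))$, $|z|\le6$.

This body lies in the cube and in all these half-spaces, and $\max_Xx_n=1$. For $|z|\le6$, the listed points give $F\le\widehat F$, and the half-spaces give $F\ge\widehat F$. By convexity $L_1\subset\{|z|<5\}$, so we may take $U=\{|z|<6\}$. ∎

**Theorem 1.** *Assume (A) and (B). For every $\Omega_0$, every choice of maximizers and supporting half-spaces, and $0<\varepsilon\le1/2$,*

$$N(\varepsilon)\le\begin{cases}C\,\varepsilon^{-(s-1)/(2r)},&s\ge2,\\ C\log^2(1/\varepsilon),&s=1,\\ C\log(1/\varepsilon),&s=0.\end{cases}$$

*The constant depends only on the parameters. In particular, for $n\ge3$, condition (A) alone gives $N(\varepsilon)\le C\varepsilon^{-(n-2)/(2r)}$.*

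**Proof.** Let $(a_k,x)\le1$ be the $k$-th cut. For $i<k$,

$$(a_k-a_i,(z_k,1))=\ell_k(z_k)-\ell_i(z_k)\ge\delta_k,\qquad |(z_k,1)|\le R(1+\delta_k).$$

Hence the vectors $a_k$ with $\delta_k>t_1$ are at mutual distances at least $t_1/[R(1+t_1)]$. Since $|a_k|\le R$, there are at most $C$ of them.

By (1), $\Delta_k>\varepsilon$ implies $\delta_k>\varepsilon/2$. Lemma 3 now gives

$$N(\varepsilon)\le C+C\sum_{j\ge0:\ 2^{-j}t_1>\varepsilon/2}\Phi_s\bigl(M(2^{-j}t_1)\bigr). \tag{5}$$

Substituting $M(t)\le Ct^{-1/r}$ yields the three estimates. ∎

Since $|y^k-x^k|=|x^k|\Delta_k/f(x^k)$ and $f(x^k)\ge1-\Delta_k$, Theorem 1 with $r=1$ contains both theorems of $^{(1)}$. For $s\ge2$ and all sufficiently large $k$ it also gives

$$f(y^k)-\max_{i\le k}f(x^i)\le\min_{i\le k}\Delta_i\le Ck^{-2r/(s-1)}.$$

**Corollary.** *If (A) holds with infinitely differentiable $F_i$, then $N(\varepsilon)=O(\varepsilon^{-a})$ for every $a>0$. If it holds with real-analytic $F_i$, then $N(\varepsilon)=O(\log(1/\varepsilon))$.*

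**Proof.** After shrinking $U$ and $t_0$, we may take any $r$. This proves the first assertion.

By (A), $L_0$ is the common zero set of the $F_i$ in $U$. Suppose that they are analytic and that $L_0$ contains a segment. The line through this segment then meets $U$ and $L_0$ in the same set, which is both open in the line and compact. This is impossible, so $L_0=\{\bar z\}$.

By the Łojasiewicz inequality $^{(4)}$, a nonnegative analytic function is bounded below, near an isolated zero, by a positive multiple of a power of the distance to that zero. Hence $|z-\bar z|^{2r}=O(\sum_iF_i(z)^2)$ for some $r\ge2$. Now (3) gives $\operatorname{diam}L_t=O(t^{1/r})$. Thus $M(t)$ is bounded, and (5) with $s=d$ applies. ∎

We turn to exactness. In the next two theorems $2\le s\le n-1$ and $r\ge1$, with $r\ge2$ if $s<n-1$. The constant $c_0>0$ depends only on $n$ and $r$.

**Theorem 2.** *There are a body $X$ satisfying (A) with $m=1$ and (B), a polyhedron $\Omega_0$, and an infinite run in which each $y^k$ is a vertex of $\Omega_k$, such that*

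$$\Delta_k=f^*-f(x^k)\ge c_0(k+1)^{-2r/(s-1)}\qquad\text{for all }k.$$

**Proof.** Write $z=(w,u)\in R^s\times R^{d-s}$, and apply Lemma 4 to

$$\widehat F(z)=(|w|-1)_+^r+|u|^2,\qquad\mathcal L=\{0\}.$$

Condition (B) holds with $V=\{w=0\}$ and $b=2$. Let $\Omega_0=[-6,6]^n\cap\{x_n\le1\}$. The optimal face of $\Omega_k$ is $\Omega_k\cap\{x_n=1\}$. Choose a vertex $y^k=(z_k,1)$ that maximizes the convex function $F$ on this face.

The section $u=0$ of the face contains the unit ball of $R^s$ and is defined by at most $k+2n+1$ inequalities. For $0<\sigma\le1$, each inequality removes from the sphere $|w|=1+\sigma$ a cap of relative measure at most $C\sigma^{(s-1)/2}$. If $\sigma$ is a small enough constant multiple of $(k+1)^{-2/(s-1)}$, some point of the sphere remains. Then $F(z_k)\ge\sigma^r$, and $\Delta_k=F(z_k)/(1+F(z_k))\ge\sigma^r/2$. ∎

This example uses the freedom to choose among optimal vertices. However, no rule for making that choice can improve the uniform estimate of Theorem 1 for $s\ge2$.

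**Theorem 3.** *For every sufficiently small $\varepsilon>0$ there are $X$ and $\Omega_0$, depending on $\varepsilon$, with the following properties. Conditions (A), with $m=1$, and (B) hold with parameters depending only on $n$ and $r$. Every run satisfies*

$$N(\varepsilon)\ge c_0\,\varepsilon^{-(s-1)/(2r)}.$$

*Until this many steps with $\Delta_k>\varepsilon$ have been made, each linear program has a unique solution and each $x^k$ has a unique supporting hyperplane.*

**Proof.** We place short segments alternately on the two sides of a lens and force the iterates to traverse them in turn. On each segment the method will perform Newton's iteration. The cut at the end of a segment will send it to the next one.

*1) The segments.* Write $z=(\xi,h,u)\in R^{s-1}\times R\times R^{d-s}$, and put $G(z)=h+|\xi|^2-1$. Let $\eta>0$ be small. List the points of $\eta\mathbb Z^{s-1}\cap[0,1/(4n)]^{s-1}$ in snake order as $\xi_0,\dots,\xi_J$, so that each $v_j=\xi_j-\xi_{j-1}$ has length $\eta$ and is parallel to a coordinate axis. Then $|\xi_j|\le1/4$ and $J\ge\eta^{-(s-1)}/C$.

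For $1\le j\le J$ and real $\beta$, define $A_j^\beta$ by

$$A_j^\beta((-1)^jz)=G(z)-|\xi-\xi_j|^2-2\beta(\xi-\xi_j,v_j).$$

It is affine in $z$ and affine in $\beta$. Let $n_j((-1)^jz)$ be the largest absolute value among the coordinates of $u$ and the coordinates of $\xi-\xi_j$ perpendicular to $v_j$, or zero if there are none.

The equations $A_j^{3/4}=0$, $n_j=0$ define a line. Parametrize it as $\gamma_j(\tau)$, so that $(-1)^j\gamma_j(\tau)$ has $\xi=\xi_j+\tau v_j$. Then

$$G((-1)^j\gamma_j(\tau))=\eta^2(\tau^2+\tfrac32\tau),\qquad A_j^\beta(\gamma_j(\tau))=\eta^2(\tfrac32-2\beta)\tau. \tag{6}$$

Put $\theta=1/20$ and $I_j=\gamma_j([-\theta,\theta])$. For small $\eta$ these segments lie in $\{|z|<2\}$.

Let $z\in I_i$, write $\tilde z=(-1)^iz=(\xi,h,0)$, and let $0\le\beta\le3/4$. We have

$$|\xi-\xi_j|^2+2\beta(\xi-\xi_j,v_j)=(1-\beta)|\xi-\xi_j|^2+\beta|\xi-\xi_{j-1}|^2-\beta\eta^2.$$

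If $i\notin\{j-1,j\}$, both distances on the right are at least $(1-\theta)\eta$. By (6),

$$A_j^\beta((-1)^{i+j}z)\le\eta^2(\tfrac72\theta-1+\beta)=\eta^2(\beta-0.825). \tag{7}$$

Also $G(-\tilde z)=2|\xi|^2-2-G(\tilde z)<-3/2$ for small $\eta$. Hence, for all $i$ and $j$,

$$A_j^\beta(-(-1)^{i+j}z)\le G(-\tilde z)+\eta^2<-1. \tag{8}$$

*2) A polyhedral function.* Define

$$S_j=A_j^{3/4}+\tfrac{\eta^2}{100}\,n_j,\qquad E_j=A_j^0+\tfrac32\theta\eta^2,\qquad T_j(z)=A_j^{1/2}(-z)+3\theta\eta^2 .$$

On $I_j$ we have $S_j=0$ and $E_j=\frac32\eta^2(\tau+\theta)$. Since $n_j\le1$ on all the segments, (7) and (8) give

$$\max(S_j,E_j)\le-0.065\,\eta^2\ \text{ on }I_i\ (i\ne j),\qquad T_j<0\ \text{ on }I_i\ (i\ne j-1). \tag{9}$$

At $z=\gamma_{j-1}(-\theta)$, $j\ge2$, we have $|\xi-\xi_{j-1}|=\theta\eta$ and $|\xi-\xi_j|\le(1+\theta)\eta$. Therefore

$$T_j(z)=G(\tilde z)-(\xi-\xi_j,\xi-\xi_{j-1})+3\theta\eta^2\ge\theta\eta^2/2>0. \tag{10}$$

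Choose $\sigma_1,\dots,\sigma_J\in(0,1)$ successively, so small that $|\sigma_jT_j|\le\eta^2/100$ on all the segments and $\sigma_iT_i<\sigma_jT_j$ on $I_j$ for $i<j$. This is possible by (9). On $I_j$ we then have

$$\sigma_iT_i<\sigma_jT_j\quad(i<j),\qquad \sigma_iT_i+\max(S_i,E_i)<\sigma_jT_j\quad(i\ne j). \tag{11}$$

Put

$$Q=\max_j\{\sigma_jT_j+\max(0,S_j,E_j)\}.$$

On $\gamma_j([0,\theta])$ the piece $\sigma_jT_j+E_j$ is at least $0.065\eta^2$, and every other piece is at most $0.01\eta^2$. Hence $Q=\sigma_jT_j+E_j$ near this set. At $\gamma_j(-\theta)$, $j<J$, relations (9)–(11) show that $\sigma_{j+1}T_{j+1}$ is the only positive piece. Hence $Q=\sigma_{j+1}T_{j+1}$ near this point.

Convolve $Q$ with a smooth even probability density of sufficiently small support. The result $\widetilde Q$ is smooth and convex, satisfies $\widetilde Q\ge Q$, and still equals the stated affine functions near these sets.

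*3) The body and the initial polyhedron.* Fix a convex $\chi\in C^\infty(R)$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\chi'=1$ on $[1,\infty)$. Put $\psi(t)=\eta^{2r}\chi(t/\eta^2)$ and

$$P(z)=\psi(G(z))+\psi(G(-z))+|u|^2+\chi(|z|-2),\qquad \Psi=P+w\widetilde Q .$$

The function $P$ is smooth, convex and nonnegative, and $P(0)=0$. We have $\psi(t)\le|t|$. The derivatives of $\psi$ of orders $1,\dots,q$ are bounded independently of $\eta$, and the $\alpha$-Hölder seminorm of $\psi^{(q)}$ equals that of $\chi^{(q)}$. So the $H^r$ norm of $P$ on $\{|z|<7\}$ is bounded independently of $\eta$.

We take $w\in(0,1)$ so small that the norm of $w\widetilde Q$ there is at most $1/4$. Its exact value is fixed in part 4). Since $P\ge2$ on $|z|=5$, convexity shows that $\Psi$ attains its minimum, that $|\min\Psi|\le1/4$, and that $\widehat F=\Psi-\min\Psi$ exceeds $1$ for $|z|\ge5$.

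For $0\le\tau\le\theta$, the affine function tangent to $\Psi$ at $\gamma_j(\tau)$ is

$$\ell_{j,\tau}=\Lambda_{j,\tau}+w(\sigma_jT_j+E_j),\qquad \Lambda_{j,\tau}=\psi(g)+\psi'(g)\bigl(A_j^{-\tau}-\tau^2\eta^2-g\bigr),$$

where $g=\eta^2(\tau^2+\frac32\tau)$. The value of $A_j^{-\tau}-\tau^2\eta^2$ at $(-1)^jz$ is $G(z)-|\xi-\xi_j-\tau v_j|^2$. This function is negative on $I_i$ for $i\ne j$. Indeed, for even $i-j$ it is at most $\eta^2(\theta^2+\frac32\theta-(1-2\theta)^2)$, and for odd $i-j$ it is less than $-3/2$. Since $\psi(g)\le g\psi'(g)$, we obtain $\Lambda_{j,\tau}\le0$ on $I_i$. Then (11) gives

$$\ell_{j,\tau}<w\sigma_iT_i\quad\text{on }I_i\quad(i\ne j). \tag{12}$$

The initial list of minorants of $\Psi$ consists of $w\sigma_1T_1$, the affine pieces of all the functions $w(\sigma_jT_j+S_j)$, and all the tangents $\ell_{j,\theta}$. Their coefficients are uniformly bounded. Subtract $\min\Psi$ from each to obtain $\mathcal L$, and apply Lemma 4. Let $\Omega_0$ be the intersection of the cube with the half-spaces corresponding to $\mathcal L$.

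Since $\widehat F-|u|^2$ is convex and $\widehat F\ge0$, the midpoint inequality gives (B), with $V$ the space of the variable $u$ and $b=2$. Thus the parameters depend only on $n$ and $r$. Below we omit the common additive constant $\min\Psi$, which does not affect minimizers.

*4) The choice of $w$.* Put $\omega=\frac32w\eta^{2-2r}$. By (6), for $|\tau|\le\theta$ and every $j$,

$$(P+wE_j)(\gamma_j(\tau))=\eta^{2r}\varphi_\omega(\tau),\qquad \varphi_\omega(\tau)=\chi(\tau^2+\tfrac32\tau)+\omega(\tau+\theta).$$

Consider Newton's iteration

$$\tau_0=\theta,\qquad\tau_{\nu+1}=\tau_\nu-\varphi_\omega(\tau_\nu)/\varphi_\omega'(\tau_\nu).$$

For $\omega>0$, the function $\varphi_\omega$ is convex on $[-\theta,\theta]$, has derivative at least $\omega$, and vanishes at $-\theta$. So the iterates decrease to $-\theta$. For $\omega=0$ they all remain positive, because $0<\varphi_0(\tau)<\tau\varphi_0'(\tau)$ for $\tau>0$.

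Each $\tau_\nu$ is continuous in $\omega\ge0$. Given $\omega_0>0$, choose $\nu^*$ with $\tau_{\nu^*}(\omega_0)<0$. By the intermediate value theorem, some $\omega\in(0,\omega_0)$ gives

$$\theta=\tau_0>\tau_1>\dots>\tau_{\nu^*}=0,\qquad\tau_{\nu^*+1}=-\theta .$$

We fix such an $\omega$, taking $\omega_0\le1$ so small that the restrictions on $w$ in part 3) hold and $\tau_1(\omega)\ge\tau_1(0)/2$. Then $\varphi_\omega(\tau_1)$ lies between two positive absolute constants.

*5) The run.* Let $0\le\nu\le\nu^*$. Suppose that the current list consists of the initial minorants, the functions $w\sigma_iT_i$ with $i\le j$, some tangents $\ell_{i,\tau}$ with $i<j$ and $0\le\tau\le\theta$, and $\ell_{j,\tau_0},\dots,\ell_{j,\tau_\nu}$. This is true at the start, with $j=1$ and $\nu=0$. We claim that the maximum of the list has the unique minimizer $\hat z=\gamma_j(\tau_{\nu+1})$, with value $w\sigma_jT_j(\hat z)$.

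On the line $\gamma_j$, the difference $\ell_{j,\tau_\nu}-w\sigma_jT_j$ is $\eta^{2r}$ times the tangent to $\varphi_\omega$ at $\tau_\nu$. It is strictly increasing and vanishes at $\tau_{\nu+1}$. Thus the three functions

$$w\sigma_jT_j,\qquad w(\sigma_jT_j+S_j),\qquad\ell_{j,\tau_\nu} \tag{13}$$

agree at $\hat z$, and the earlier tangents on this segment are smaller there. The remaining members of the list are smaller there by (11) and (12).

The gradient of $\Lambda_{j,\tau_\nu}+wE_j$ has the form

$$\mu\nabla A_j^{-\tau_\nu}+w\nabla A_j^0=(\mu+w)\nabla A_j^\beta,\qquad\mu\ge0,\quad\beta\le0.$$

Choose $\lambda\in(0,1)$ with $\frac34\lambda+(1-\lambda)\beta=\frac12$. Give the second function in (13) the weight $\sigma_j\lambda$ and the third the weight $\sigma_j(1-\lambda)w/(\mu+w)$. Give the first the weight that makes the total $1$. All three weights are positive. Since $\nabla T_j=-\nabla A_j^{1/2}$, the weighted mean equals

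$$w\sigma_jT_j(\hat z)+w\sigma_j\lambda\,\tfrac{\eta^2}{100}\,n_j(z).$$

Hence $\hat z$ is a minimizer. At any minimizer, $n_j=0$ and the three functions (13) agree. This forces the point to lie on the line $\gamma_j$ and then to equal $\hat z$. The claim is proved.

The corresponding point $y^k$ has $|z_k|<2$ and $l_k\ge-1/2$, so it lies inside the cube. It is therefore the unique maximizer of $f$ on $\Omega_k$. The cut is unique because $F$ is differentiable at $\hat z$.

If $\nu<\nu^*$, then $\delta_k=\eta^{2r}\varphi_\omega(\tau_{\nu+1})>0$, and the new cut is $\ell_{j,\tau_{\nu+1}}$. If $\nu=\nu^*$ and $j<J$, then $\hat z=\gamma_j(-\theta)$, where $P$ and its gradient vanish. In this case

$$\delta_k=w(\sigma_{j+1}T_{j+1}-\sigma_jT_j)(\hat z)>0,$$

and the new cut is $w\sigma_{j+1}T_{j+1}$. The process therefore continues, and the induction passes to $(j,\nu+1)$ or $(j+1,0)$, respectively.

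Consequently the run visits all $J$ points $\gamma_j(\tau_1)$. For small $\eta$, (1) gives $\Delta_k>c_1\eta^{2r}$ at each of them, with an absolute constant $c_1>0$. Taking $\eta=(\varepsilon/c_1)^{1/(2r)}$, we obtain $N(\varepsilon)\ge J\ge c_0\varepsilon^{-(s-1)/(2r)}$. ∎

Three restrictions should be kept in mind. The constants depend on the dimension. The quantity $N(\varepsilon)$ counts inaccurate steps and does not bound the index of the last one. Finally, Theorem 3 concerns this total count and uses a polyhedron $\Omega_0$ whose number of constraints grows as $\varepsilon\to0$. The lower bound for a fixed problem, and for the first attainment of a given accuracy, is Theorem 2, which relies on ties.

We conclude by comparing these results with earlier work. Kaplan $^{(1)}$ and Veinott $^{(2)}$ proved convergence without a rate. The use of the Minkowski functional comes from $^{(1)}$. Serrano, Schwarz and Gleixner $^{(5)}$ showed that the method is Kelley's method $^{(6)}$ applied to this functional. The arithmetic rates for cutting-plane methods in $^{(7,8)}$ require a strongly concave objective, and so exclude a linear $f$. Geometric convergence for smooth data with nondegenerate curvature goes back to Wolfe $^{(9)}$; see also $^{(10)}$ for exchange methods. The case $s=0$ of Theorem 1 is of this known kind.

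For nonsmooth functions, Nemirovskii's example (see $^{(11)}$) shows that Kelley's method may need a number of steps that grows as a power of $1/\varepsilon$. Theorem 2 borrows its idea of a flat optimal region with unfavourably chosen minimizers. The packing on a parallel surface in Lemma 1 is the device of Dudley $^{(12)}$ and of Bronshtein and Ivanov $^{(13)}$, which Kamenev $^{(14)}$ applied to adaptive polyhedral approximation. The proof of Lemma 2 is the usual argument for inequalities of Landau–Kolmogorov type.

Approximating a whole body requires of order $\varepsilon^{-(n-1)/2}$ half-spaces even for a ball, so additional smoothness does not lower that exponent. Here the packing is applied to each level set in its own affine coordinates, where smoothness bounds the normalized slopes by $Ct^{-1/r}$ in place of $Ct^{-1}$. To our knowledge, the resulting dependence of the exponent on $r$ and $s$, and its exactness in the absence of ties, have not been established before.
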